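# Adaptive support estimation without the manifold hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation, in Hausdorff distance, of the compact support of an arbitrary probability measure on $\mathbb R^D$. We introduce a rule that selects, at every point of space, the radius of a local convex hull of the sample. First, we prove a nonasymptotic pointwise oracle inequality with absolute constants and no assumption on the shape of the support. The bias is a version for measures of the convexity defect function. The oracle uses $n/k$ of the $n$ observations, where $k$, the only parameter of the rule, is of roughly logarithmic size in our applications. Second, we consider Ahlfors regular measures whose convexity defect is either unconstrained or bounded by a Dini modulus. At every such measure, we show that the bias-variance trade-off is equivalent to a two-point lower bound that applies to all estimators. On these models, one estimator therefore adapts to the dimension, the regularity up to order two, the boundary and the noise level, at the cost of an arbitrarily slowly diverging factor in the sample size. We prove that this factor cannot be removed in general, and remove it for Ahlfors regular measures on sets of positive reach.

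## 1 Introduction

Let $\mathcal Y_n=\{Y_1,\dots,Y_n\}$ be an $n$-sample from a law $\mu$ on $\mathbb R^D$ with compact support $K$. We observe points $\mathcal X_n=\{X_1,\dots,X_n\}$ with $|X_i-Y_i|\le\gamma$. The perturbations are arbitrary and $\gamma\ge0$ is unknown. The goal is to estimate $K$ in the Hausdorff distance $d_H$.

For an almost uniform law on a $d$-dimensional set, the noiseless sample is within distance of order $(\ln n/n)^{1/d}$ of $K$. Geometric assumptions allow faster rates: $(\ln n/n)^{2/d}$ for closed $\mathcal C^2$ manifolds [GPVW12, KZ15], and $(\ln n/n)^{2/(d+1)}$ for smooth domains and manifolds with boundary [DW96, RC07, AAL23]. Each of these results uses an estimator designed for its model.

Divol [Div21] proposed to treat the problem in the manner of kernel density estimation. The kernel estimator is replaced by the $t$-convex hull $\operatorname{Conv}(t,\mathcal X_n)$, the union of the convex hulls of the subsets of $\mathcal X_n$ that fit in a ball of radius $t$. The radius is then chosen from the data, following the PCO method [LMR17]. The result is asymptotically minimax at each almost uniform law on a closed $\mathcal C^2$ manifold, and Divol asks whether his procedure is also adaptive in models with boundary.

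For densities, much more is known. Selection rules satisfy oracle inequalities without any smoothness assumption, and adaptivity on particular models follows as a corollary. Our aim is to obtain such a theory for supports. A new rule is needed: the one of [Div21] is designed to find the covering radius of the sample, while near a boundary the appropriate radius is much larger.

**The estimator.** Write $\mathcal B(y,t)$ for the closed ball and $A^\delta$ for the closed $\delta$-neighborhood of a set $A$. For $A$ finite, let
$$H_A(y,t):=A\cup\operatorname{Conv}(A\cap\mathcal B(y,t)),\qquad \rho_A(y,t):=d(y,H_A(y,t)).$$
We assume that $n$ is a power of two, which costs at most half of the data. For a power of two $k\le n$, split the sample into $k$ consecutive blocks of size $m=n/k$. Put $\rho:=\rho_{\mathcal X_n}$. Let $\bar\rho_k(y,t)$ be the median of $\rho_A(y,t)$ over the blocks $A$, that is, the $\lceil k/2\rceil$-th smallest value. We call $t\ge0$ *$k$-stable at $y$* if
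$$\bar\rho_k(y,t)\le\tfrac32\,\rho(y,t).\tag{1.1}$$
At such a radius, using $k$ times more data does not bring the hull much closer to $y$.

Let $\hat t(y)$ be the smallest $k$-stable radius, or $\infty$ if there is none. Let $\hat\pi(y)$ be a nearest point to $y$ in $H_{\mathcal X_n}(y,\hat t(y))$. The estimator $\hat K$ is the closure of $\hat\pi(\mathbb R^D)$.

**Bias and variance.** Fix $x\in K$ and an integer $\kappa\ge1$. The bias $b_\kappa(x,t)$ is the infimum of the $\delta>0$ such that
$$\operatorname{Conv}(K\cap\mathcal B(x,t))\subseteq K^\delta\quad\text{and}\quad \mu(A)\le\kappa\,\mu\Big(\big(\tfrac{x+A}2\big)^\delta\Big)\ \text{ for all compact }A\subseteq\mathcal B(x,t).\tag{1.2}$$
It is at most $t$ for every law. The variance $v_m(x,t)$ is the infimum of the $\delta>0$ such that $\operatorname{Conv}(\mathcal Y_m\cap\mathcal B(x,t))$ meets $\mathcal B(x,\delta)$ with probability at least $3/4$, with $\inf\emptyset=\infty$.

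**Theorem 1.1.** *Let $\mu$ be any law with compact support $K$, let $\kappa\ge1$ be any integer, and let*
$$\delta>\gamma\vee\sup_{x\in K}\ \inf_{t>0}\ \big\{b_\kappa(x,13t)\vee v_{n/k}(x,t)\big\}.$$
*If $K$ is covered by $N$ balls of radius $\delta$ centered on $K$, then*
$$\mathbb P\big(d_H(\hat K,K)>102\,\delta\big)\le4N\Big(1+\frac{\operatorname{diam}K}\delta\Big)\exp\Big(-\frac k{8\kappa}\Big).$$

The estimator does not depend on $\kappa$, the oracle may use a different radius at each point, and no dimension appears. Theorem 3.2 is the pointwise version of this statement.

Our second result shows that, for almost uniform laws, this trade-off is the right one among all estimators. Let $d\ge1$ be an integer and let $\Lambda\ge1$. We say that $\mu$ is *$(d,\Lambda)$-regular* if $\operatorname{diam}K\le\Lambda$ and
$$\Lambda^{-1}r^d\le\mu(\mathcal B(x,r))\le\Lambda r^d\qquad(x\in K,\ 0<r\le1).\tag{1.3}$$
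An *admissible modulus* is a positive function $\psi$ on $(0,\infty)$ with $\psi(1)=1$, such that $\psi(t)/t$ is nondecreasing, $\psi(t)/t^2$ is nonincreasing, and either $\psi(t)\equiv t$ or $\int_0^1\psi(t)t^{-2}dt<\infty$. The model $\mathcal Q^d_{\psi,\Lambda}$ consists of the $(d,\Lambda)$-regular laws whose convexity defect function $h(t,K):=d_H(\operatorname{Conv}(t,K),K)$ is at most $\Lambda\psi(t)$.

The basic examples are $\psi(t)=t^\alpha$ with $1\le\alpha\le2$. For $\alpha=1$ the shape of $K$ is unconstrained, and $\alpha=2$ corresponds to sets of positive reach. We measure the difficulty of an individual law by
$$\omega(\mu,p):=\sup\big\{d_H(K,\operatorname{supp}\nu):\ \nu\in\mathcal Q^d_{\psi,\Lambda'},\ \mathrm{TV}(\mu,\nu)\le p\big\},$$
where $\Lambda'\ge\Lambda$ depends only on $(d,\Lambda)$ and is fixed in Section 5.

**Theorem 1.2.** *Let $\psi$ be admissible. There are constants $C_1=C_1(d,\Lambda)$ and $C=C(d,\Lambda,\psi)$ such that the following holds for every $\mu\in\mathcal Q^d_{\psi,\Lambda}$.*

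1. *If $k\ge C_1\ln n$, then $d_H(\hat K,K)\le C(\omega(\mu,k/n)+\gamma)$ with probability at least $1-n^{-2}$. If moreover $k\le L\ln n$, then $k/n$ may be replaced by $\ln n/n$, with $C$ depending also on $L$.*
2. *For $n$ larger than an absolute constant, there is $\nu\in\mathcal Q^d_{\psi,\Lambda'}$ such that, even without noise, every estimator has error at least $\omega(\mu,\ln n/n)/3$ with probability larger than $n^{-2}$ under $\mu$ or under $\nu$.*

To obtain a rule that uses no information on the model, fix any sequence $\ell_n\to\infty$ and take $k$ of order $\ell_n\ln n$. Proposition 4.4 shows that some diverging factor is unavoidable. For $\psi(t)=t^2$, Theorem 6.1 removes it with a variant of the rule that has no parameter. This variant attains both $(\ln n/n)^{2/d}$ on closed manifolds and $(\ln n/n)^{2/(d+1)}$ on manifolds with boundary, uniformly over each model.

### Related work

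The closest work is [Div21], from which we take the analogy with bandwidth selection. The convexity defect function is due to Attali, Lieutier and Salinas [ALS13]. Local convex hulls were used as support estimators in [GW04, AB16].

A data-driven $r$-convex hull is constructed in [RS16] for uniform laws on full-dimensional sets satisfying rolling conditions. The estimator of [AAL23] adapts to the presence of a boundary, given the dimension and suitable scale parameters. Convex supports with general densities are treated in [Bru19], unions of closed manifolds in [AB24], and singular sets, for a weaker loss, in [BB25]. We know of no earlier oracle inequality for the Hausdorff loss that holds for arbitrary supports.

Several ingredients are borrowed. Pointwise bandwidth selection goes back to Lepski's method [LMS97], and comparing samples of different sizes to locate an endpoint goes back to [RW64]. The second condition in (1.2) is a coarse form of the measure contraction property [Oht07, Stu06]. Benchmarks such as $\omega$ come from [DL91, CL15]; see [CGW18] for planar convex sets. Lemma 5.5 is a penalized form of the minimal cap argument in the theory of random polytopes [BL88].

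## 2 Background on convexity defects

For every compact set $K$, we have $h(t,K)\le t$ [Div21, Lemma 3.1]. If $K$ has reach at least $\tau$, then $h(t,K)\le t^2/\tau$ [ALS13, Lemma 12]. Conversely, assume that $h(t,K)\le\Lambda t^2$ and that a point at distance $r$ from $K$ has two nearest points at distance $2t$ from each other. Their midpoint is at distance at least $t^2/(2r)$ from $K$, so the reach is at least $1/(2\Lambda)$.

The function $\rho_A(y,t)$ is nonincreasing in $t$ and in $A$, so that $\rho\le\bar\rho_k$. It is a right-continuous step function of $t$, so that $\hat t(y)$ is well defined. If $A=\{a_i\}$, $A'=\{a_i'\}$ and $|y-y'|+\max_i|a_i-a'_i|\le r$, then
$$\rho_{A'}(y',t+r)\le\rho_A(y,t)+r.\tag{2.1}$$
Ties are broken by a fixed order. The estimators then depend semialgebraically on the data and are measurable. They are contained in $\operatorname{Conv}(\mathcal X_n)$, so their error never exceeds $\operatorname{diam}K+\gamma$.

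We write $v_m(t):=\sup_{x\in K}v_m(x,t)$. This quantity is nonincreasing in $m$ and $t$, and is at most $t$ when finite. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(d,\Lambda)$. Under (1.3), every ball of radius $r$, whatever its center, has mass at most $\Lambda(2r)^d$.

For regular laws, the bias reduces to the convexity defect.

**Lemma 2.1.** *If $\mu$ is $(d,\Lambda)$-regular and $\kappa=\lceil8^d\Lambda^2\rceil$, then $b_\kappa(x,t)\le2h(t,K)$ for $x\in K$ and $t\le1$.*

*Proof.* Let $\eta\in(0,1]$ with $\eta\ge h(t,K)$, and let $A\subseteq\mathcal B(x,t)$ be compact. Choose a maximal family $a_1,\dots,a_N$ in $A\cap K$ with mutual distances larger than $8\eta$. Then $\mu(A)\le N\Lambda(8\eta)^d$. Each midpoint $(x+a_i)/2$ is within $\eta$ of a point $z_i\in K$. The balls $\mathcal B(z_i,\eta)$ are disjoint and lie in $((x+A)/2)^{2\eta}$, which therefore has mass at least $N\eta^d/\Lambda$. ∎

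The variance is small at the center of a large ellipsoid lying close to $K$.

**Lemma 2.2.** *Let $\mu$ be $(d,\Lambda)$-regular, $x\in K$, $0<\eta\le1$ and $0\le j\le d$. Let $E\subseteq K^\eta\cap\mathcal B(x,t)$ be a solid $j$-dimensional ellipsoid centered at $x$. There is $C_0=C_0(d,\Lambda)$ such that*
$$m\operatorname{Vol}_j(E)\,\eta^{d-j}\ge C_0\quad\Longrightarrow\quad v_m(x,t+2\eta)\le2\eta.$$

*Proof.* The axes of $E$ divide it into $2^j$ closed orthants. Each contains at least $c\operatorname{Vol}_j(E)\eta^{-j}$ points with mutual distances larger than $4\eta$. As in the previous proof, its $2\eta$-neighborhood has mass at least $c\operatorname{Vol}_j(E)\eta^{d-j}$. For $C_0$ large, $\mathcal Y_m$ meets all these neighborhoods with probability at least $3/4$. A set with a point in each orthant cannot be strictly separated from $x$ by a hyperplane, so its convex hull contains $x$. Moving these points by at most $2\eta$ gives the claim. ∎

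## 3 Selection procedure for the local convex hulls

The rule rests on the following fact. At a point of $K$, multiplying the sample size by $\kappa$ halves the distance to the hull, up to the bias. At a point outside $K$, this distance cannot decrease much below $d(y,K)$.

**Lemma 3.1.** *Let $x\in K$ and $\delta>b_\kappa(x,t)$. For all $s,q\in[0,t]$,*
$$\mathbb P\big(\rho_{\mathcal Y_{\kappa m}}(x,s/2+\delta)\le q/2+\delta\big)\ge\tfrac12\,\mathbb P\big(\rho_{\mathcal Y_m}(x,s)\le q\big).$$

*Proof.* We use Strassen's theorem [Str65]: two laws $P,Q$ on compact metric spaces have a coupling carried by a closed relation $F$ as soon as $P(A)\le Q(F(A))$ for all closed $A$.

Let $B=\mathcal B(x,t)$ and add an isolated point $\star$ to it. Take
$$P=\kappa^{-1}\mu|_B+(1-\kappa^{-1}\mu(B))\delta_\star,\qquad Q=\mu.$$
Relate $a\in B$ to the points of $K$ within $\delta$ of $(x+a)/2$, and relate $\star$ to all of $K$. The hypothesis of the theorem follows from (1.2).

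We thus obtain a triple $(\xi,U,Y)$ such that $\xi$ is Bernoulli of parameter $1/\kappa$, $U\sim\mu$ is independent of $\xi$, $Y\sim\mu$, and
$$|Y-(x+U)/2|\le\delta\quad\text{whenever }\xi=1\text{ and }U\in B.$$
Take $\kappa m$ independent copies. An integer mean of a binomial law is also a median, so with probability at least $1/2$ there are $m$ indices with $\xi_i=1$. Given the $\xi_i$, the $U_i$ with the first $m$ such indices form an $m$-sample $\mathcal U$.

Suppose that $\rho_{\mathcal U}(x,s)\le q$. Then there is $\sigma\subseteq\mathcal U\cap B$, either a singleton or a subset of $\mathcal B(x,s)$, whose convex hull is within $q$ of $x$. The corresponding $Y_i$ form a singleton or a subset of $\mathcal B(x,s/2+\delta)$, and their convex hull is within $q/2+\delta$ of $x$. ∎

We can now prove the pointwise oracle inequality.

**Theorem 3.2.** *Let $x\in K$, $t>0$ and $\delta>b_\kappa(x,13t)\vee v_{n/k}(x,t)\vee\gamma$. With probability at least $1-4(1+t/\delta)\exp(-k/(8\kappa))$, the following holds for all $y\in\mathbb R^D$, where $r:=|y-x|+\delta$.*

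1. *$\bar\rho_k(y,0)\le t+r$ and $\bar\rho_k(y,t+r)\le\delta+r$.*
2. *If $s$ is $k$-stable at $y$, then $\rho(y,s)\le6(r+\delta)$. Moreover, $|\hat\pi(y)-y|\le6(r+\delta)$.*
3. *If $|y-x|\le d(y,K)+\delta$, then $d(\hat\pi(y),K)\le102\,\delta$.*

*Proof.* Let $R(s)$ and $\bar R(s)$ denote $\rho(x,s)$ and $\bar\rho_k(x,s)$ computed from the noiseless sample.

*The event.* Call a noiseless block good if the convex hull of its points in $\mathcal B(x,t)$ meets $\mathcal B(x,\delta)$. By Hoeffding's inequality, at least half of the blocks are good, except with probability $\exp(-k/8)$.

Fix $s\le t$ and let $q$ be a lower quartile of $Z=\rho_{\mathcal Y_m}(x,s)$, so that $\mathbb P(Z<q)\le1/4\le\mathbb P(Z\le q)$. Since $\mathbb P(Z\le t)\ge3/4$, we have $q\le t$. Hoeffding's inequality gives $\bar R(s)\ge q$, except with probability $\exp(-k/8)$.

The sample contains $\lfloor k/\kappa\rfloor$ disjoint groups of $\kappa m$ points. By Lemma 3.1, we have $R(s/2+\delta)\le q/2+\delta$, except with probability $(7/8)^{\lfloor k/\kappa\rfloor}\le\frac87\exp(-k/(8\kappa))$. When both bounds hold,
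$$R(s/2+\delta)\le\tfrac12\bar R(s)+\delta.\tag{3.1}$$

We work on the event where half of the blocks are good and (3.1) holds for $s=t$ and for the positive multiples of $\delta$ below $t$. It has the announced probability. On this event,
$$R(s/2+3\delta/2)\le\tfrac12\bar R(s)+3\delta/2\qquad\text{for all }s\ge0.\tag{3.2}$$
For $s\le t$, this follows from monotonicity by rounding $s$ up to the grid. For $s>t$, it follows from (3.1) at $t$ and from $\bar R(t)\le\delta$.

*Proof of 1.* Each good block has an observed point within $t+r$ of $y$. The second bound follows from (2.1).

*Proof of 2.* Put $E=\frac32(r+\delta)$ and $u=s/2+E$. Applying (2.1), then (3.2) at $s+r$, then (2.1) again, we get
$$\rho(y,u)\le R\big(\tfrac{s+r}2+\tfrac{3\delta}2\big)+r\le\tfrac12\bar R(s+r)+\tfrac{3\delta}2+r\le\tfrac12\bar\rho_k(y,s)+E.$$
If $s$ is $k$-stable, the right-hand side is at most $\frac34\rho(y,s)+E$.

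If every observation in $\mathcal B(y,u)$ lies in $\mathcal B(y,s)$, then $\rho(y,s)\le\rho(y,u)$, and hence $\rho(y,s)\le4E$. Otherwise $u>s$, so that $u<2E$. Some observation is then within $2E$ of $y$, and $\rho(y,s)\le2E$. This proves the first claim, and the second one when $\hat t(y)<\infty$. When $\hat t(y)=\infty$, the second claim follows from 1.

*Proof of 3.* Let $\Delta=d(y,K)$, so that $r\le\Delta+2\delta$. There are three cases.

If $\Delta\le12\delta$, then 2 gives $d(\hat\pi(y),K)\le12\delta+90\delta$.

If $\Delta\ge2t+7\delta$, then
$$\bar\rho_k(y,0)\le t+\Delta+2\delta\le\tfrac32(\Delta-\delta)\le\tfrac32\rho(y,0).$$
Hence $\hat t(y)=0$ and $\hat\pi(y)\in\mathcal X_n\subseteq K^\delta$.

In the remaining case, $12\delta<\Delta<2t+7\delta$, so that $5\delta<2t$. Put $T=t+r$. If $X_i\in\mathcal B(y,T)$, then $|Y_i-x|\le t+2r\le5t+18\delta\le13t$. By (1.2), we obtain $H_{\mathcal X_n}(y,T)\subseteq K^{2\delta}$. Therefore
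$$\bar\rho_k(y,T)\le\Delta+3\delta\le\tfrac32(\Delta-2\delta)\le\tfrac32\rho(y,T).$$
It follows that $\hat t(y)\le T$ and $\hat\pi(y)\in K^{2\delta}$. ∎

*Proof of Theorem 1.1.* Apply Theorem 3.2 at each of the $N$ centers, with its own radius $t$. Radii larger than $\operatorname{diam}K$ bring no improvement, so a union bound gives the announced probability. Every $y$ satisfies the hypothesis of 3 for one of the centers, so $\hat K\subseteq K^{102\delta}$. For $y\in K$, statement 2 gives $d(y,\hat K)\le18\delta$. ∎

## 4 Adaptive estimation with the selected radius

For regular laws, the oracle inequality can be written with the convexity defect function alone.

**Corollary 4.1.** *There is $C_1=C_1(d,\Lambda)$ such that, if $\mu$ is $(d,\Lambda)$-regular and $k\ge C_1\ln n$, then with probability at least $1-n^{-2}$,*
$$d_H(\hat K,K)\le204\Big(\inf_{0<t\le1/13}\{h(13t,K)+v_{n/k}(t)\}+\gamma+n^{-2}\Big).$$

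*Proof.* Apply Theorem 1.1 with the $\kappa$ of Lemma 2.1 and with $\delta$ equal to twice the parenthesis. By (1.3), we may take $N\le\Lambda(2n^2)^d$. We choose $C_1$ so that the failure probability is at most $n^{-2}/2$ whenever $\delta\ge n^{-2}$. ∎

For $\mu\in\mathcal Q^d_{\psi,\Lambda}$, define
$$e_m(\mu):=\inf_{t>0}\{\psi(t)+v_m(t)\}.$$
Since $\psi(13t)\le169\,\psi(t)$ and the error never exceeds $\Lambda+\gamma$, the corollary gives, with the same probability,
$$d_H(\hat K,K)\le C\big(e_{n/k}(\mu)+\gamma+n^{-2}\big).\tag{4.1}$$

Explicit rates follow from Lemma 2.2. For $1\le\alpha\le2$ and $0\le j\le d$, let $\mathcal Q^{d,j}_{\alpha,\Lambda}$ be the set of laws in $\mathcal Q^d_{t^\alpha,\Lambda}$ with the following property: for all $x\in K$ and $t\le1$, some $j$-dimensional disc of center $x$ and radius $t$ lies in $K^{\Lambda t^\alpha}$. For $j=0$ this is no restriction.

**Corollary 4.2.** *If $k\ge C_1\ln n$, then, uniformly over $\mu\in\mathcal Q^{d,j}_{\alpha,\Lambda}$,*
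$$\mathbb E\,d_H(\hat K,K)\le C\Big(\Big(\frac kn\Big)^{\frac\alpha{j+\alpha(d-j)}}+\gamma\Big).$$

*Proof.* For $m$ large, apply Lemma 2.2 with $\eta=\Lambda t^\alpha$ and $t^{j+\alpha(d-j)}=C_0/m$. This gives
$$e_m(\mu)\le Cm^{-\alpha/(j+\alpha(d-j))},\tag{4.2}$$
which also holds for bounded $m$ by taking $t=\Lambda$. The exponent is at most $2$, so the conclusion follows from (4.1). ∎

The classical models are special cases. Let $M$ be a compact connected $d$-dimensional $\mathcal C^2$ submanifold, possibly with boundary, such that $M$ and $\partial M$ have reach at least $\tau$. Let $\mu$ have a density on $M$ between $f_{\min}$ and $f_{\max}$. The standard volume estimates for small balls (see [Div21, Lemma 2.3] and [AAL23]) show that $\mu$ is regular, and we have $h(t,M)\le t^2/\tau$.

Geodesics of $M$ have acceleration at most $1/\tau$. Hence, if $d(x,\partial M)\ge t$, the tangent disc of radius $t$ at $x$ is within $t^2/(2\tau)$ of $M$. Closed manifolds therefore have $\alpha=2$ and $j=d$, and the exponent is $2/d$.

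Suppose now that a nearest point $x'$ of $\partial M$ is at distance less than $t$ from $x$. By [Fed59, Theorem 4.18], $x'-x$ is within $t^2/(2\tau)$ of $T_xM$. Using the tangent disc of radius $|x-x'|$, we see that $2x-x'$ is within $t^2/\tau$ of $M$. The disc of radius $2t$ tangent to $\partial M$ at $x'$ is within $2t^2/\tau$ of $M$. The midpoints between $2x-x'$ and this disc form a $(d-1)$-dimensional disc of center $x$ and radius $t$, which is within $C_\tau t^2$ of $M$. Manifolds with boundary, including full-dimensional domains, therefore have $\alpha=2$ and $j=d-1$, and the exponent is $2/(d+1)$.

**Remark 4.3** (Laws that are not regular). The proofs of Lemmas 2.1 and 2.2 are local. Consider a finite mixture of laws from the models above, with different values of $(d,j,\alpha)$, and let $k/\ln n\to\infty$ and $k/n\to0$. At a point that belongs to the support of only one component, Theorem 3.2 gives the rate of that component for $n$ large.

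Vanishing densities are also allowed. Let $K$ be a $d$-dimensional convex body with density between $\varphi^\beta$ and $L\varphi^\beta$, where $\varphi\ge0$ is concave and $\beta\geq 0$. Since $\varphi((x+a)/2)\ge\varphi(a)/2$, we have $b_\kappa\equiv0$ for $\kappa\ge2^{d+\beta}L$. Theorem 1.1 then compares $\hat K$ with the ordinary convex hull of $n/k$ points.

The condition $k\ge C_1\ln n$ involves $\Lambda$. The next result shows that no estimator satisfies Corollary 4.2 with $\ln n$ in place of $k$ for all $\Lambda$ at once.

**Proposition 4.4.** *Let $d<D$ and $\gamma=0$. There is $\Lambda_0=\Lambda_0(d)$ with the following property. Suppose that an estimator has risk at most $L(\ln n/n)^{1/d}$ at all $(d,\Lambda_0)$-regular laws. Then, for every $\epsilon>0$, there are $0<f_{\min}<f_{\max}$ such that, for $n$ large, its risk is at least $n^{-1/d-\epsilon}$ at some law on the unit $d$-sphere with density between $f_{\min}$ and $f_{\max}$.*

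*Proof.* Let $G$ be the set of points of the sphere at distance less than $r=4L(\ln n/n)^{1/d}$ from a pole $p$. Let $\mu$ be uniform on the complement of $G$. Each point of this complement lies in a closed hemisphere that avoids $G$, so $\mu$ is $(d,\Lambda_0)$-regular. By Markov's inequality, the estimator is at distance at least $r/2$ from $p$ with probability at least $1/2$ under $\mu$.

Let $\sigma$ be uniform on $G$ and put $\nu=(1-q)\mu+q\sigma$ with $q=\epsilon\ln n/n$. The density of $\nu$ is bounded above and below on the whole sphere, independently of $n$. Since $\nu^{\otimes n}\ge(1-q)^n\mu^{\otimes n}$, the risk under $\nu$ is at least $(1-q)^nr/4\sim n^{-\epsilon}r/4$. ∎

## 5 Precise lower bound at every law

Theorem 1.2 follows from a characterization of $\omega$, in which no selection rule appears.

**Theorem 5.1.** *There are $\Lambda'$, $\theta_0$ and $c$, depending only on $(d,\Lambda)$, such that for every admissible $\psi$, every $\theta\in(0,\theta_0]$, every $\mu\in\mathcal Q^d_{\psi,\Lambda}$ and every $m\ge1$,*
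$$c\,\omega(\mu,\theta/m)\le e_m(\mu)\le C_{d,\Lambda,\psi,\theta}\ \omega(\mu,\theta/m).\tag{5.1}$$

For the second inequality, we must modify $K$ wherever the local convex hull is inaccurate, while controlling the convexity defect at all scales. Depending on the local geometry, we either bend $K$ or cut a piece off. We fix $\Lambda'$ large enough for the two corresponding Lemmas 5.2 and 5.4.

**Lemma 5.2.** *For $t\le1$, we have $\omega(\mu,\Lambda t^d)\ge\psi(t)/4$. In particular, $\omega(\mu,p)\ge cp^2$ for $p\le1$.*

*Proof.* Let $u$ be a unit vector and let $x$ maximize $\langle u,\cdot\rangle$ on $K$. Put
$$\Phi(z)=z+\tfrac14\psi(t)\big(1-|z-x|^2/t^2\big)_+^2\,u,\qquad\nu=\Phi_\#\mu.$$
Then $\mathrm{TV}(\mu,\nu)\le\Lambda t^d$ and $d(\Phi(x),K)\ge\psi(t)/4$. The map $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz, so $\Phi$ is a $2$-bi-Lipschitz bijection of $\mathbb R^D$ and $\nu$ is regular.

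Let $z_i\in K$ be points whose images lie in a ball of radius $s$, and let $z=\sum\lambda_iz_i$ be a convex combination. The $z_i$ lie in a ball of radius $2s$, so $d(\Phi(z),\Phi(K))\le2\Lambda\psi(2s)$. The differential of $\Phi$ is $C\psi(t)t^{-2}$-Lipschitz, and $|\Phi-\mathrm{id}|\le\psi(t)$. Hence
$$\Big|\sum\lambda_i\Phi(z_i)-\Phi(z)\Big|\le C\psi(t)\min(1,s^2/t^2)\le C\psi(s).$$
Thus $h(s,\Phi(K))\le C\psi(s)$. The last claim follows from $\psi(t)\ge t^2$ on $(0,1]$. ∎

In the next two lemmas, $\psi$ satisfies the Dini condition, so that $\psi(t)/t\to0$ as $t\to0$. The radius $t$ is small enough in terms of $(d,\Lambda,\psi)$.

**Lemma 5.3.** *There are $c_1\in(0,1)$ and $C_2$, depending only on $(d,\Lambda)$, such that the following holds with $\eta:=C_2\psi(t)$. If $0\in K$, there is a $d$-dimensional linear subspace $V$ with $K\cap\mathcal B(0,t)\subseteq V^\eta$. Moreover, the orthogonal projection*
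$$P:=\pi_V\big(\operatorname{Conv}(K\cap\mathcal B(0,t))\big)$$
*lies in $K^\eta$ and contains a ball of $V$ of radius $c_1t$.*

*Proof.* Let $V_0=\{0\}$. Inductively, let $p_i$ be a point of $K\cap\mathcal B(0,t)$ farthest from $V_{i-1}$, let $a_i$ be its distance to $V_{i-1}$, and put $V_i=V_{i-1}+\mathbb Rp_i$. The sequence $(a_i)$ is nonincreasing.

For any positive $r\in[a_d,t]$, the set $K\cap\mathcal B(0,t)$ is covered by $C(t/r)^{d-1}$ balls of radius $2r$. Then (1.3) gives $t^d\le Ct^{d-1}r$, so $a_d\ge ct$. The simplex with vertices $0,p_1,\dots,p_d$ has volume at least $ct^d$ and diameter at most $2t$. It therefore contains a ball of radius $c_1t$.

Now put $r=\Lambda\psi(t)$. The simplex with vertices $0,p_1,\dots,p_{d+1}$ lies in $K^r$ and has $(d+1)$-volume at least $ct^da_{d+1}$. It contains at least $ct^da_{d+1}r^{-d-1}$ points with mutual distances larger than $4r$. These give as many disjoint balls of radius $r$, centered on $K$ and contained in $\mathcal B(0,3t)$. Comparing masses yields $a_{d+1}\le Cr$. The space $V=V_d$ has the required properties. ∎

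**Lemma 5.4.** *Assume that $0\in K$. Let $u$ be a unit vector such that $\langle u,z\rangle\le\eta$ on $K\cap\mathcal B(0,t/2)$, and $\langle u,z_0\rangle\le-c_1t$ for some $z_0\in K\cap\mathcal B(0,3t/2)$. Then $\omega(\mu,p)\ge\eta/2$, where*
$$p=\mu\big(\{z\in\mathcal B(0,t/2):\langle u,z\rangle\ge-\eta\}\big).$$

The proof is given in Appendix A. The point $z_0$ ensures that the cut is transverse to $K$. The next lemma provides the direction in which to cut.

**Lemma 5.5.** *Let $0<\beta\le s$ and let $Q\subseteq\mathbb R^d$ be a convex body containing $\mathcal B(0,\beta)$. There are a convex body $W\subseteq Q\cap\mathcal B(0,s\sqrt{d+1})$, a point $w^*\in W$ and a vector $\xi$ such that:*

1. *$0\in W$ and $-W\subseteq(d+1)W$;*
2. *$|\xi|\le(2d+4)/\beta$, and $w^*$ maximizes $\langle\xi,\cdot\rangle$ on $Q$;*
3. *$W$ contains every $w\in Q$ with $|w-w^*|\le s/2$ and $\langle\xi,w-w^*\rangle\ge-1/2$.*

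*Proof.* Let $g_a(w)=1+\langle a,w\rangle-|w|^2/s^2$. The function $a\mapsto\int_Q(g_a)_+^2$ is $\mathcal C^1$ and coercive. Let $a$ be a minimizer, and put $g=g_a$ and $W=Q\cap\{g\ge0\}$.

The first-order condition reads $\int_Ww\,g(w)\,dw=0$. Hence the convex body $\{(w,r):w\in Q,\ |r|\le g(w)\}$ of $\mathbb R^{d+1}$ has its centroid at the origin. A convex body $A\subseteq\mathbb R^N$ with centroid $0$ satisfies $-A\subseteq NA$ (Minkowski–Radon, see [BF34]). Projecting on $\mathbb R^d$ proves 1.

For $w\in W$, both terms on the left of the identity
$$g(w)+(d+1)\,g\Big(\frac{-w}{d+1}\Big)=(d+2)\Big(1-\frac{|w|^2}{(d+1)s^2}\Big)$$
are nonnegative. Thus $|w|\le s\sqrt{d+1}$ and $g(w)\le d+2$ on $W$. If $a\ne0$, then $g(\beta a/|a|)\ge\beta|a|$, which gives $|a|\le(d+2)/\beta$.

Let $w^*$ maximize $g$ on $Q$ and put $\xi=\nabla g(w^*)=a-2w^*/s^2$. Statement 2 follows. Statement 3 follows from $g(w^*)\ge1$ and
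$$g(w)=g(w^*)+\langle\xi,w-w^*\rangle-|w-w^*|^2/s^2.\qquad∎$$

### Proof of the second inequality in (5.1)

We show that there is $t_0=t_0(d,\Lambda,\psi,\theta)$ such that, for all $t\le t_0$,
$$v_m(t)\le C_\theta\psi(t)\qquad\text{or}\qquad\omega(\mu,\theta/m)\ge c_\theta\psi(t).\tag{5.2}$$
This suffices. If $2\omega(\mu,\theta/m)\le c_\theta\psi(t_0)$, choose $t$ with $c_\theta\psi(t)=2\omega(\mu,\theta/m)$; the first alternative must then hold. Otherwise $\omega(\mu,\theta/m)$ is bounded below, and we use $e_m(\mu)\le\psi(\Lambda)+\Lambda$.

If $mt^d\le C$, the second alternative follows from Lemma 5.2, applied at a small multiple of $t$. If $mt^d\ge2\Lambda$, then $v_m(t)\le t$. This proves (5.2) for $\psi(t)\equiv t$, and we now assume the Dini condition.

Fix $x\in K$ and take it as the origin. Let $V$, $P$ and $\eta$ be given by Lemma 5.3. Let $L\ge1$ be a constant to be chosen in terms of $(d,\Lambda,\theta)$; the constants $c$ and $C$ below do not depend on it. Apply Lemma 5.5 in $V$ with
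$$\beta=L\eta,\qquad s=\frac t{16\sqrt{d+1}},\qquad Q=P^\beta\cap V.$$
For $t_0$ small we have $2\beta\le s$, and $Q\subseteq K^{2\beta}\cap\mathcal B(0,2t)$.

The symmetric body $W\cap(-W)$ contains $W/(d+1)$. By John's theorem, it contains an ellipsoid centered at $0$ of volume at least $c\operatorname{Vol}(W)$. Lemma 2.2 with $j=d$ then gives $v_m(x,t)\le4\beta$ as soon as $m\operatorname{Vol}(W)\ge C$. If this happens for every $x$, the first alternative holds. We therefore assume that $\operatorname{Vol}(W)\le C/m$.

If $\xi=0$, a homothety of center $w^*$ and ratio $c$ maps $Q$ into $W$. Then $mt^d\le C$, a case already treated. Otherwise, put
$$u=\xi/|\xi|,\qquad\Gamma=\{w\in Q:\langle u,w-w^*\rangle\ge-4\beta\}.$$
By statements 2 and 3 of Lemma 5.5, a homothety of center $w^*$ and ratio $c$ maps $\Gamma$ into $W$. Thus $\operatorname{Vol}(\Gamma)\le C/m$.

The point $p^*=w^*-\beta u$ belongs to $P$ and maximizes $\langle u,\cdot\rangle$ on it. Choose $z^*\in K$ within $\eta$ of $p^*$, so that $|z^*|\le t/8$. Since $u\in V$, we have $\langle u,z-z^*\rangle\le\eta$ on $K\cap\mathcal B(0,t)$. Since $P$ contains a ball of radius $c_1t$, some $z_0\in K\cap\mathcal B(0,t)$ satisfies
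$$\langle u,z_0-z^*\rangle\le-2c_1t+\eta\le-c_1t.$$
Lemma 5.4 therefore applies with origin $z^*$. It remains to bound the mass of
$$\Sigma=\{z\in K\cap\mathcal B(0,t):\langle u,z-z^*\rangle\ge-\eta\}.$$

The $\eta$-neighborhood of $\pi_V(\Sigma)$ in $V$ lies in the slab
$$\{w\in\Gamma:-3\eta\le\langle u,w-p^*\rangle\le\eta\}.$$
The convex set $\Gamma$ has width at least $\beta$ in direction $u$. Considering the cones over a section, we see that each section of $\Gamma$ orthogonal to $u$ has $(d-1)$-volume at most $d\operatorname{Vol}(\Gamma)/\beta$. So the slab has volume at most $C/(Lm)$.

A maximal family in $\pi_V(\Sigma)$ with mutual distances larger than $2\eta$ thus has at most $C/(Lm\eta^d)$ points. The balls of radius $3\eta$ around these points cover $\Sigma$. Hence $\mu(\Sigma)\le C/(Lm)$, which is at most $\theta/m$ for $L$ large. Lemma 5.4 gives the second alternative. ∎

### Proof of the first inequality in (5.1)

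Let $\nu\in\mathcal Q^d_{\psi,\Lambda'}$ have support $K'$ and satisfy $\mathrm{TV}(\mu,\nu)\le\theta/m$. Let $\kappa$ be the constant of Lemma 2.1 for $\nu$, and put $\theta_0=1/(8\kappa)$. Fix $t$ and let $\delta=\psi(t)+v_m(t)$. The two supports intersect, so $d_H(K,K')\le C$. We may therefore assume that $\delta$, and hence $t$, is small. Then $\delta\le2t$, and $m\Lambda t^d\ge3/4$ because $v_m(t)$ is finite.

Let $x\in K$. With positive probability, an $m$-sample of $\mu$ is contained in $K'$ and its local hull meets $\mathcal B(x,\delta)$. Thus $d(x,K')\le\delta+\Lambda'\psi(t)$.

Let $x'\in K'$ and $\Delta=d(x',K)$. The open ball of center $x'$ and radius $\Delta$ has $\nu$-mass at most $\theta/m$, so that $T:=\Delta+2t\le Ct$. An $m$-sample $A$ of $\mu$ satisfies $\rho_A(x',T)\le\Delta+\delta$ with probability at least $3/4$. An $m$-sample of $\nu$ does so with probability at least $1/2$. By Lemmas 2.1 and 3.1, a $\kappa m$-sample $A'$ of $\nu$ satisfies
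$$\rho_{A'}(x',Ct)\le\Delta/2+C\delta$$
with probability at least $1/4$. Moreover, $A'\subseteq K$ with probability at least $7/8$. When both events occur, $\Delta\le\Delta/2+C\delta+h(Ct,K)$. Hence $\Delta\le C\delta$. ∎

*Proof of Theorem 1.2.* By monotonicity, the second inequality in (5.1) holds for every $\theta>0$. Statement 1 follows from (4.1) with $\theta=1$ or $\theta=1/L$. The term $n^{-2}$ is absorbed thanks to Lemma 5.2.

For statement 2, let $p=\ln n/n$ and choose $\nu$ achieving two thirds of $\omega(\mu,p)$. No set is at distance less than $\omega(\mu,p)/3$ from both supports. The two probabilities of error therefore sum to at least $(1-p)^n$, which exceeds $2n^{-2}$ for $n$ large. ∎

## 6 Sets of positive reach

When $\psi(t)=t^2$, the parameter $k$ can be eliminated. We accept a radius that is stable only for a small number of blocks, provided that the resulting displacement is small.

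Let $\tilde t(y)$ be the smallest $t\ge0$ for which there is a power of two $k\le n$ such that
$$t\text{ is }k\text{-stable at }y\qquad\text{and}\qquad\rho(y,t)\ln n\le kt^2.$$
It is finite, as one sees by taking $k=1$. Let $\tilde\pi(y)$ be a nearest point to $y$ in $H_{\mathcal X_n}(y,\tilde t(y))$, and put $S(y)=|\tilde\pi(y)-y|$. The estimator $\tilde K$ is the closure of
$$F:=\big\{y\in\operatorname{Conv}(\mathcal X_n):\ S(y)\le n^{-2}\vee2S(\tilde\pi(y))\big\}.$$

**Theorem 6.1.** *For every $\mu\in\mathcal Q^d_{t^2,\Lambda}$ and $n\ge2$, with probability at least $1-n^{-2}$,*
$$d_H(\tilde K,K)\le C\big(\omega(\mu,\ln n/n)+\gamma\big).$$
*Moreover, $\mathbb E\,d_H(\tilde K,K)\le C\big((\ln n/n)^{2/(2d-j)}+\gamma\big)$ uniformly over $\mathcal Q^{d,j}_{2,\Lambda}$.*

For $\gamma=0$, these are the minimax rates for closed manifolds ($j=d$, [KZ15]) and, when $d\ge2$, for manifolds with boundary ($j=d-1$, [Bru19, Theorem 3]).

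*Proof.* Let $k_0$ be the smallest power of two above $C_1\ln n$. Let $k_1\ge k_0$ be a power of two of order $\ln n$, to be chosen below. We may assume that $n$ is large enough for $k_1\le n$. By (5.1) and (4.2), it suffices to bound the error by $C\delta$, where $\delta$ is a large multiple of $e_{n/k_1}(\mu)+\gamma+n^{-2}$. We may assume that $\delta\le1$.

By Lemma 2.1, there is $t$ with $t^2\le\delta$ such that Theorem 3.2 applies at every $x\in K$, for both $k_0$ and $k_1$. With probability at least $1-n^{-2}$, its conclusions hold for both values at all points of a $\delta$-net of $K$. For $y\in\operatorname{Conv}(\mathcal X_n)$, write $\Delta=d(y,K)$ and $r=\Delta+2\delta$. Note that $r\le\Lambda+3$.

*Step 1.* We have $S(y)\le C_3(\Delta+\delta)$, where $C_3\ge1$ does not depend on the choice of $k_1$.

Let $k$ be a value that realizes $\tilde t(y)$. If half of the $2k$ blocks satisfy $\rho_A(y,s)\le q$, so do half of the $k$ blocks obtained by merging them in pairs. Hence $\bar\rho_k$ is nondecreasing in $k$. If $k\ge k_0$, the radius $\tilde t(y)$ is therefore $k_0$-stable, and $S(y)\le6(r+\delta)$. If $\tilde t(y)\ge t+r$, then $S(y)\le\delta+r$. In the remaining case,
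$$S(y)\le\frac{k_0}{\ln n}(t+r)^2\le C(\delta+r).$$

*Step 2.* We have $F\subseteq K^{C_4\delta}$ for $C_4$ large.

Put $\lambda^2=1/(50\Lambda C_3)$ and choose $k_1\ge2\lambda^{-2}\ln n$. Suppose that $\Delta\ge C_4\delta$ and let $T=\lambda\sqrt\Delta$. For $C_4$ large, $\gamma\le T$, and every point of $H_{\mathcal X_n}(y,T)$ is within
$$\Lambda(2T)^2+\delta\le\Delta/(10C_3)$$
of $K$. In particular, $\rho(y,T)\ge0.9\Delta$.

We also have $\bar\rho_{k_1}(y,T)\le1.1\Delta$. If $T\ge t+r$, this median is at most $\delta+r$. Otherwise
$$t\le\sqrt\delta\le\frac{t+r}{\lambda\sqrt{C_4}},$$
so that $t\le r/20$ for $C_4$ large, and the median is at most $t+r\le1.1\Delta$.

Thus $T$ is $k_1$-stable and $\rho(y,T)\ln n\le k_1T^2$, so that $\tilde t(y)\le T$. It follows that $S(y)\ge0.9\Delta>n^{-2}$. By Step 1, $S(\tilde\pi(y))\le\Delta/10+C_3\delta\le\Delta/5$. Hence $y\notin F$.

*Step 3.* Every $x\in K$ is within $3\delta$ of some $y_0\in\operatorname{Conv}(\mathcal X_n)$. Define $y_{i+1}=\tilde\pi(y_i)$. As long as $y_i\notin F$, we have $S(y_i)>n^{-2}$ and $S(y_{i+1})<S(y_i)/2$. The sequence therefore enters $F$, after traveling a distance at most $2S(y_0)\le8C_3\delta$. ∎

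## 7 Numerical considerations

To evaluate $\hat\pi(y)$, sort the observations by their distance to $y$. Each time the ball gains a point, only the hull of the full sample and the hull of one block change. At most $2n$ convex quadratic programs, each with at most $n$ variables, have to be solved. The cost is polynomial in $n$ and $D$ and does not depend on the intrinsic dimension. This concerns queries to the map $\hat\pi$; we make no claim on the cost of listing $\hat K$.

## 8 Discussion and further works

The comparison (1.1) between a sample and its subsamples is enough to select the radius of a local convex hull without a geometric model. For regular laws, Theorem 5.1 identifies the resulting trade-off with the two-point difficulty of the law.

Several limitations remain. Convex hulls exploit regularity only up to order two, so the faster rates of [AL19] on smoother manifolds are not attained. The constants of Sections 4 to 6 depend on $\Lambda$, whereas the asymptotic bound of [Div21] on closed manifolds does not involve $f_{\max}$. The lower bound does not cover moduli that are $o(t)$ but fail the Dini condition. Finally, the estimators are not robust to outliers, and we prove nothing about their topology.

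## Appendix A. Proof of Lemma 5.4

Define
$$g(z)=\langle u,z\rangle+\eta-128\,\eta|z|^2/t^2,\qquad G=\{z:|z|<t/8,\ g(z)>0\}.$$
Let $K'=K\setminus G$ and let $\nu$ be $\mu$ conditioned on $K'$. We have $g\le0$ at the points of $K$ with $t/8\le|z|\le t/2$. Hence $K'$ coincides with $K\cap\{g\le0\}$ inside $\mathcal B(0,t/2)$. On this ball, $|\nabla g-u|\le128\eta/t$.

For $t$ small, $g$ is thus $2$-Lipschitz on this ball, $\mathcal B(0,\eta/2)\subseteq G$, and $\mu(G)\le1/2$. We get $d_H(K,K')\ge\eta/2$ and $\mathrm{TV}(\mu,\nu)=\mu(G)\le p$. It remains to show that $\nu$ has support $K'$ and belongs to $\mathcal Q^d_{\psi,\Lambda'}$.

*Descent inside $K$.* Let $c_2=c_1/48$. We claim that for $z\in K\cap\mathcal B(0,t/4)$ and $0<r\le t/8$,
$$\text{there is }z'\in K\cap\mathcal B(z,r)\text{ with }g(z')\le g(z)_+-c_2r.\tag{A.1}$$
If $\langle u,z\rangle\le-c_1t/2$, take $z'=z$. Otherwise, starting from $z_0$, let $z_{i+1}$ be a point of $K$ nearest to $(z+z_i)/2$, and put $w_i=2^i(z_i-z)$. Then $|w_0|\le2t$, $\langle u,w_0\rangle\le-c_1t/2$, and
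$$|w_{i+1}-w_i|\le2^{i+1}\Lambda\,\psi(2^{-i-1}|w_i|).$$
By the Dini condition, for $t$ small,
$$\Lambda\sum_{i\ge1}2^i\psi(3t\,2^{-i})\le5\Lambda t\int_0^{3t}\frac{\psi(s)}{s^2}\,ds\le\frac{c_1t}4.$$
By induction, $|w_i|\le3t$ and $\langle u,w_i\rangle\le-c_1t/4$ for all $i$. Let $i$ be the first index with $3t\,2^{-i}\le r$. Then $|z_i-z|\le r$ and $\langle u,z_i-z\rangle\le-c_1r/24$. Since $128\eta/t\le c_2$ for $t$ small, the point $z'=z_i$ satisfies (A.1).

*Regularity.* The upper bound in (1.3) follows from $\nu\le2\mu$. Let $z\in K'$ and $r\le t/8$. If $|z|>t/4$, the ball $\mathcal B(z,r)$ avoids $G$. Otherwise, (A.1) at radius $r/2$ gives $z'\in K$ with $\mathcal B(z',c_2r/4)\subseteq\mathcal B(z,r)\setminus G$. In both cases, $\nu(\mathcal B(z,r))\ge cr^d$. For $t/8\le r\le1$, we deduce
$$\nu(\mathcal B(z,r))\ge\max\big(ct^d,\ \Lambda^{-1}r^d-\Lambda t^d\big)\ge c'r^d.$$
In particular, the support of $\nu$ is $K'$.

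*Convexity defect.* Let $y=\sum\lambda_iy_i$ be a convex combination of points of $K'$ lying in a ball of radius $s$. Let $z$ be a point of $K$ nearest to $y$, so that $|z-y|\le\min(s,\Lambda\psi(s))$. We may assume that $z\in G$, and then $0<g(z)\le2\eta$. Applying (A.1) with $r=g(z)/c_2$ gives $d(z,K')\le g(z)/c_2$. It is therefore enough to prove that $g(z)\le C\psi(s)$.

If $s\ge t/32$, this follows from $g(z)\le2\eta$. If $s<t/32$, the $y_i$ lie in $\mathcal B(0,t/4)$, so $g(y_i)\le0$. Consequently,
$$g(y)=\sum\lambda_ig(y_i)+\frac{128\eta}{t^2}\sum\lambda_i|y_i-y|^2\le C\psi(t)\frac{s^2}{t^2}\le C\psi(s).$$
Finally, $g(z)\le g(y)+2|z-y|\le C\psi(s)$. Thus $h(s,K')\le C\psi(s)$ for all $s>0$, and all the constants depend only on $(d,\Lambda)$. ∎
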